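# Stable Matchings and Meta-rotations in Random Student-Project Allocation with Two Lecturers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stable matchings a random instance of the Student–Project Allocation problem with lecturer preferences over Students (SPA-S) has when there are two lecturers, the fewest for which a meta-rotation can exist. Preference lists are complete, independent and uniformly random, and the number $n$ of students is at least the total lecturer capacity. For arbitrary capacities, we express the expected number of stable matchings through the zeros of a random rational function, and deduce that it is at most $\sqrt{4n+1}$.

We then let every project have capacity one, with the lecturers offering comparable numbers $m_1,m_2$ of projects. If the lecturers can supervise all their projects and $n=m_1+m_2$, the expected number is $\Theta(n^\theta)$, where
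$$\theta=\frac14-\frac1{\pi^2}\arctan^2\Big(\frac1\pi\ln\frac{m_1}{m_2}\Big).$$
With high probability, such an instance has a meta-rotation poset of width $(\theta+o(1))\ln n$, and only $n^{\theta\ln2+o(1)}$ stable matchings. If instead both lecturers can supervise only the same fixed fraction of their projects, and $n$ equals their total capacity, the expected number is $\Theta(\sqrt n)$.

## 1 Introduction

In SPA-S, students rank projects, lecturers rank students, and both projects and lecturers have capacities. Abraham et al. [1] showed that a stable matching always exists, and the stable matchings form a distributive lattice [5]. Ayegba and Olaosebikan described this lattice by *meta-rotations*, which extend the rotations of the Stable Marriage problem (SM) [12].

**Theorem 1 ([4]).** *The stable matchings of a SPA-S instance correspond one-to-one to the closed subsets of its meta-rotation poset. A stable matching corresponds to the meta-rotations that are eliminated to reach it from the student-optimal stable matching.*

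They also showed that every meta-rotation involves at least two lecturers. An instance with one lecturer therefore has a single stable matching. At the other extreme, $n$ lecturers with one place each form an instance of SM. Starting from an integral formula of Knuth [14], Pittel [16] proved that a random such instance has about $e^{-1}n\ln n$ stable matchings on average. This order is attained with probability bounded away from zero [15]. We ask what happens at the first step away from uniqueness: *how large is the lattice of a random instance with two lecturers?*

Random instances have also been studied with unequal sides [3, 17] and with correlated Mallows preferences [13]. In these models every agent draws a list separately, whereas in SPA-S all projects of a lecturer share one list. Marriage instances with few distinct lists were introduced by Bhatnagar et al. [6]. Cheng and Rosenbaum [7] showed that a constant number of lists on one side suffices to realise every rotation poset. That is a worst-case result. To our knowledge, the order of growth for random instances with two lists was not known.

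**Our Contributions.** We consider two lecturers, complete uniformly random lists, and at least as many students as the lecturers can take.

- For arbitrary capacities, we give an exact formula for the expected number of stable matchings (Theorem 2) and an $O(\sqrt n)$ bound (Corollary 2).
- Suppose projects have capacity one, the lecturers offer comparable numbers of them, and both can supervise the same positive fraction. We determine the expectation up to a constant factor, for up to linearly many excess students (Theorem 3). For equal lecturers and no excess students, its order rises from $n^{1/4}$ to $n^{1/2}$ as the lecturer capacities become binding.
- In the same setting, with $n^{o(1)}$ spare projects and excess students, we determine the typical width of the meta-rotation poset and the exponent of the typical number of stable matchings (Theorem 4). The typical number is polynomially smaller than the mean.

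The exact formula rests on a classical integral of Dixon [9] and Anderson [2]. A double integral of the form (1) below occurs in Gebert's work on rank-one perturbations [11]. Section 5 counts short cycles around a matching conditioned to be stable; Chin and Michelen [8] use a related idea for Stable Roommates.

## 2 Preliminaries

There are two lecturers $l_1,l_2$, and for $k\in\{1,2\}$ we write $k'=3-k$. Lecturer $l_k$ offers a set $P_k$ of $m_k$ projects. Project $p$ has capacity $c_p\ge1$, and $l_k$ has capacity $d_k$, where $1\le d_k\le\sum_{p\in P_k}c_p$. The number of students is
$$n=d_1+d_2+h,\qquad h\ge0.$$
A *matching* $M$ assigns each student at most one project and respects all capacities. We write $M(s)$ for the project of student $s$, and $M(p)$ and $M(l_k)$ for the students assigned to $p$ and $l_k$.

**Definition 1 (Stability).** A pair $(s,p)\notin M$ with $p\in P_k$ *blocks* $M$ if $s$ is unassigned or prefers $p$ to $M(s)$, and one of the following holds:

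- (a) $p$ and $l_k$ are both undersubscribed;
- (b) $p$ is undersubscribed, $l_k$ is full, and $l_k$ ranks $s$ at least as high as the worst student in $M(l_k)$;
- (c) $p$ is full, and $l_k$ ranks $s$ above the worst student in $M(p)$.

A matching that no pair blocks is *stable*.

Let $M_S$ and $M_L$ denote the student-optimal and lecturer-optimal stable matchings.

**Definition 2 (Exposed meta-rotation [4]).** Let $M$ be stable and $M(s)\ne M_L(s)$. Find the first project $p$ below $M(s)$ on the list of $s$, say $p\in P_k$, for which one of the following holds:

- $p$ is full, and $l_k$ prefers $s$ to the worst student in $M(p)$;
- $p$ is undersubscribed, $l_k$ is full, and $l_k$ prefers $s$ to the worst student in $M(l_k)$.

That worst student is $\mathit{next}_M(s)$. The cycles of $\mathit{next}_M$ are the meta-rotations *exposed* in $M$, and $\mathrm{ex}(M)$ is their number.

Under the correspondence of Theorem 1, the exposed meta-rotations are the minimal elements outside the closed subset. Hence each antichain of the poset is the set of exposed meta-rotations of exactly one stable matching.

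**Definition 3 (Random instance).** Each student ranks all projects in uniformly random order. Each lecturer gives every student a uniform score in $[0,1]$ and ranks the students by score. All choices are independent. We write $Z$ for the number of stable matchings.

**Example:** Take two students, and one project of capacity one per lecturer. There are two stable matchings exactly when the lecturers disagree and each student prefers the lecturer who ranks her last. Thus $\mathbb EZ=9/8$.

We use the following form of the Dixon–Anderson integral; see also [10].

**Lemma 1 ([2, 9]).** *Let $z_0<\dots<z_q$, and let $(w_0,\dots,w_q)$ have the Dirichlet distribution with parameters $\lambda_0,\dots,\lambda_q>0$. The function $\sum_jw_j/(x-z_j)$ has one zero $x_j$ in each interval $(z_{j-1},z_j)$. These zeros have joint density*
$$\frac{\Gamma(\sum_j\lambda_j)}{\prod_j\Gamma(\lambda_j)}\cdot\frac{\prod_{i<j}(x_j-x_i)\prod_{i,j}|x_i-z_j|^{\lambda_j-1}}{\prod_{i<j}(z_j-z_i)^{\lambda_i+\lambda_j-1}}.$$

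## 3 Exact results for arbitrary capacities

In this section we restate stability in a form suited to random lists, and then derive the formula for $\mathbb EZ$.

Given a matching $M$, consider the students of $M(l_k)$ whom $l_k$ ranks strictly above $s$. A project $p\in P_k$ is *open to $s$* if there are fewer than $d_k$ such students and fewer than $c_p$ of them are assigned to $p$. Let $o_k(s)$ be the number of projects in $P_k$ open to $s$. Note that $M(s)$ is open to $s$.

**Lemma 2.** *A matching is stable if and only if both lecturers are full, each assigned student has her favourite among the projects open to her, and no project is open to an unassigned student.*

*Proof.* If $l_k$ is undersubscribed, then so is some project in $P_k$. Since $h\ge0$, some student is unassigned, and this pair blocks. If both lecturers are full, then for $(s,p)\notin M$, condition (b) or (c) holds exactly when $p$ is open to $s$. ∎

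A *pattern* for $l_k$ is a sequence of $d_k$ projects from $P_k$ that respects the project capacities. It records the projects of the students in $M(l_k)$, from best student to worst. Let $N^k_i$ be the number of projects in $P_k$ not filled by the first $i-1$ terms, for $1\le i\le d_k$. If exactly $i-1$ students of $M(l_k)$ are ranked above $s$, then $o_k(s)=N^k_i$. If all $d_k$ are, then $o_k(s)=0$.

**Definition 4 (The function $f$).** Draw a pattern for each lecturer, choosing every term uniformly among the projects not yet filled. Independently, let the $G^k_i$ be standard exponential variables, and let $G_0$ be a sum of $h+1$ more, all independent. Put
$$f(z)=\frac{G_0}z+\sum_{i=1}^{d_1}\frac{G^1_i}{z+N^1_i}+\sum_{i=1}^{d_2}\frac{G^2_i}{z-N^2_i}.$$
For $t>0$, let $\tau_1(t)=\mathbf 1\{f(-t)>0\}$ and $\tau_2(t)=\mathbf 1\{f(t)<0\}$. Finally, put
$$X=\int_0^\infty\!\!\int_0^\infty\frac{\tau_1(u)\,\tau_2(t)}{(u+t)^2}\,du\,dt.\tag{1}$$

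Let $a_1<a_2<\cdots$ be the distinct values of $N^1$, with multiplicities $\alpha_i$. Let $b_1<b_2<\cdots$ be those of $N^2$, with multiplicities $\alpha'_j$. Set $a_0=b_0=0$; products below run over $i,j\ge1$.

Between consecutive poles, $f$ decreases from $+\infty$ to $-\infty$. Its zeros are therefore $-u_i$ and $t_j$, with $u_i\in(a_{i-1},a_i)$ and $t_j\in(b_{j-1},b_j)$. So $\tau_1$ and $\tau_2$ are the indicators of $\bigcup_i(u_i,a_i)$ and $\bigcup_j(t_j,b_j)$, and integration gives
$$e^X=\prod_{i,j}\frac{(a_i+t_j)(u_i+b_j)}{(a_i+b_j)(u_i+t_j)}.\tag{2}$$

**Theorem 2.** *For a random instance with two lecturers, arbitrary capacities and $h\ge0$, we have $\mathbb EZ=\mathbb E\,e^X$.*

*Proof.* We specify a matching with both lecturers full by the two patterns and by the sets $M(l_1),M(l_2)$, each in its lecturer's order. There are $n!/h!$ choices of ordered sets, and each agrees with the scores with probability $1/(d_1!\,d_2!)$. Fix the patterns and the ordered sets, and condition on this agreement.

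The scores that $l_k$ gives to $M(l_k)$ cut $[0,1]$ into $d_k+1$ gaps. Let $w^k_b$ be the total length of the gaps in which a further student would have $o_k=b$. We call these lengths the *spacings*. The vectors $w^1$ and $w^2$ are independent and Dirichlet, with parameters $(1,\alpha_1,\alpha_2,\dots)$ and $(1,\alpha'_1,\alpha'_2,\dots)$. Put
$$W_k(z)=\sum_b\frac{w^k_b}{z+b}.$$

Given all scores, an assigned student $s$ meets the condition of Lemma 2 with probability $1/(o_1(s)+o_2(s))$, independently of the others. An unassigned student must have $o_1=o_2=0$. Given the spacings, the probability of stability is therefore
$$(w^1_0w^2_0)^h\prod_iW_2(a_i)^{\alpha_i}\prod_jW_1(b_j)^{\alpha'_j}.\tag{3}$$
The factor $(w^k_0)^h$ has mean $h!\,d_k!/(h+d_k)!$. Weighting by it changes the first Dirichlet parameter from $1$ to $h+1$. The constants collected so far multiply to
$$C_0=\frac{n!\,h!}{(h+d_1)!\,(h+d_2)!}.$$

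Now parametrise the spacings by the zeros of $W_1$ and $W_2$:
$$W_1(z)=\frac1z\prod_i\frac{z+u_i}{z+a_i},\qquad W_2(z)=\frac1z\prod_j\frac{z+t_j}{z+b_j}.\tag{4}$$
Let $D_1(u)$ and $D_2(t)$ be their densities after the weighting, and let $D(u,t)$ be the density of the zeros of $f$ given the patterns. Lemma 1 gives all three. For $D$, the poles are $-a_i,0,b_j$, with parameters $\alpha_i,h+1,\alpha'_j$ that sum to $n+1$. Factors involving only one side of the origin cancel, so
$$\frac{D(u,t)}{D_1(u)D_2(t)}=C_0\prod_{i,j}\frac{(u_i+t_j)(a_i+t_j)^{\alpha_i-1}(u_i+b_j)^{\alpha'_j-1}}{(a_i+b_j)^{\alpha_i+\alpha'_j-1}}.$$
Together with (2) and (4), this yields
$$C_0D_1D_2\prod_iW_2(a_i)^{\alpha_i}\prod_jW_1(b_j)^{\alpha'_j}=\Big(\prod_ia_i^{-\alpha_i}\prod_jb_j^{-\alpha'_j}\Big)De^X.\tag{5}$$
The bracket is the probability of the two patterns in Definition 4. Integrating over $(u,t)$ and summing over the patterns turns the left side into $\mathbb EZ$ and the right side into $\mathbb Ee^X$. ∎

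**Example:** For the instance in Section 2, $D=u+t$ on $(0,1)^2$ and $e^X=(1+u)(1+t)/(2(u+t))$. Hence $\mathbb Ee^X=\frac12(\frac32)^2=\frac98$, as expected.

The proof also describes the following probability measure on pairs $(I,M)$ of an instance and one of its stable matchings:
$$\mathbb Q(A)=\frac1{\mathbb EZ}\sum_M\mathbb P\big(M\text{ is stable and }(I,M)\in A\big).$$

**Corollary 1.** *Under $\mathbb Q$:*

*(i) the patterns and the zeros in (4) have density $e^X/\mathbb EZ$ with respect to their law in Definition 4;*

*(ii) given the patterns, ordered sets and spacings, the values $o_{k'}(s)$, for $s\in M(l_k)$ and $k=1,2$, are independent. If $o_k(s)=a$, then $o_{k'}(s)=b$ with probability $w^{k'}_b/((a+b)W_{k'}(a))$.*

*Proof.* Part (i) is (5). Part (ii) follows by normalising the contribution of each student to (3). ∎

**Lemma 3.** *Let $G=G_0+\sum_{k,i}G^k_i$, and let $X_0$ be the part of (1) over $(0,L)^2$, where $L>0$. Then*
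$$e^{2X}\le G/G_0\qquad\text{and}\qquad e^{2X_0}\le 2L\,|f(\mathrm iL)|/G_0.$$

*Proof.* Let $\tau=\tau_1+\tau_2$. Since $2\tau_1(u)\tau_2(t)\le\tau_1(u)+\tau_2(t)$, we have
$$2X\le\int_0^\infty\frac{\tau(t)}t\,dt\qquad\text{and}\qquad 2X_0\le\int_0^L\frac{\tau(t)}t\,dt.$$
Moreover,
$$zf(z)=G\prod_i\frac{z+u_i}{z+a_i}\prod_j\frac{z-t_j}{z-b_j}.$$
Setting $z=0$ gives $\int_0^\infty\tau(t)\,dt/t=\ln(G/G_0)$, which proves the first bound. Setting $z=\mathrm iL$ then gives
$$\ln\frac{L|f(\mathrm iL)|}{G_0}=\int_0^\infty\tau(t)\Big(\frac1t-\frac t{t^2+L^2}\Big)dt\ \ge\int_0^L\frac{\tau(t)}t\,dt-\ln2,$$
because the integrand is non-negative and $\tau\le2$. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, $\mathbb EZ\le\sqrt{(4n+1)/(4h+1)}$.*

*Proof.* The ratio $G_0/G$ has the Beta$(h+1,n-h)$ distribution. Hence
$$\mathbb EZ\le\mathbb E\,(G/G_0)^{1/2}=\prod_{j=h+1}^n\frac{2j}{2j-1}.$$
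Now apply $\big(\frac{2j}{2j-1}\big)^2\le\frac{4j+1}{4j-3}$. ∎

## 4 The expected number of stable matchings

In this section we estimate $\mathbb Ee^X$ under the following assumption, in which $K\ge1$ is a constant.

**(A)** All projects have capacity one, $1/K\le m_1/m_2\le K$, and $0\le h\le Km_1$. The lecturer capacities are $d_k=\lceil\varphi m_k\rceil$ for a common $\varphi\in[1/K,1]$.

Lecturer $l_k$ then has $r_k=m_k-d_k$ spare projects, and $N^k$ takes each of the values $r_k+1,\dots,m_k$ once. Put $R=1+h+r_1+r_2$ and $m=\min(m_1,m_2)$. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $K$. Define
$$\omega=\ln\frac{m_1}{m_2}-\mathrm i\pi,\qquad\beta_2=-\frac{\arg\omega}\pi\in(0,1),\qquad\beta_1=1-\beta_2,$$
$$\theta=\beta_1\beta_2=\frac14-\frac1{\pi^2}\arctan^2\Big(\frac1\pi\ln\frac{m_1}{m_2}\Big).$$
Lemma 4 shows that $\tau_k$ has local average $\beta_k$ at scales between $R$ and $n$. Lemma 5 bounds the contribution of smaller scales from below.

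We use the norm $\|V\|_\psi=\inf\{t>0:\mathbb Ee^{|V|/t}\le2\}$. By Bernstein's inequality [18, §2.8], a linear combination of independent centred standard exponentials has norm at most a constant times the Euclidean norm of its coefficients. For $\operatorname{Im}z=\eta\ge1$, this gives
$$\|f(z)-\mathbb Ef(z)\|_\psi^2\le C\Big(\frac{h+1}{|z|^2}+\frac1\eta\Big).\tag{6}$$
Comparing sums with integrals, and using principal logarithms, we also have
$$\mathbb Ef(z)=\frac{h+1}z+\log(z+m_1)-\log(z+r_1)+\log(z-r_2)-\log(z-m_2)+O(1/\eta).\tag{7}$$

Define the discrepancy
$$\delta_k(x)=\frac1x\sup_{x\le x'\le2x}\Big|\int_x^{x'}(\tau_k(t)-\beta_k)\,dt\Big|.$$
If $\kappa$ is non-increasing and $0\le\kappa(t)\le1/t$, the second mean value theorem gives
$$\Big|\int_x^{2x}(\tau_k(t)-\beta_k)\kappa(t)\,dt\Big|\le\delta_k(x).\tag{8}$$

**Lemma 4.** *Assume (A), and let $2R\le x\le m/4$. Then*
$$\delta_k(x)\le C\big(x^{-1/4}+R/x+x/n\big)+V_k(x),$$
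*where $V_k(x)\ge0$ and $\|V_k(x)\|_\psi\le Cx^{-1/4}$.*

*Proof.* Let $\chi$ be the indicator of $\{f<0\}$ on the real line. As $f$ maps the upper half-plane into the lower one, $-\frac1\pi\arg f$ is a bounded harmonic function with boundary values $\chi$. Therefore
$$-\tfrac1\pi\arg f(t+\mathrm i\eta)=(P_\eta*\chi)(t),\qquad\text{where }P_\eta(u)=\frac{\eta}{\pi(u^2+\eta^2)}.$$
Take $\eta=\sqrt x$. For an interval $J$ of length at most $x$,
$$\Big|\int_J(\chi-P_\eta*\chi)\Big|\le2\int P_\eta(u)\min(|u|,x)\,du\le Cx^{3/4}.$$

Let $z=t+\mathrm i\eta$ with $x\le|t|\le2x$. Then (7) gives $\mathbb Ef(z)=\omega+O(x^{-1/2}+R/x+x/n)$, and (6) gives $\|f(z)-\mathbb Ef(z)\|_\psi\le Cx^{-1/4}$. Also,
$$|\arg f(z)-\arg\omega|\le\pi|f(z)-\omega|/|\omega|\le|f(z)-\omega|.$$
Since $\tau_2=\chi$ on $(0,\infty)$, the claim for $k=2$ follows, with $V_2(x)$ the average of $|f(z)-\mathbb Ef(z)|$ over $t\in[x,2x]$. For $k=1$, use $\tau_1(t)-\beta_1=\beta_2-\chi(-t)$ and average over $[-2x,-x]$. ∎

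**Lemma 5.** *Assume (A), and let $L\ge R$. With probability at least $3/4$, we have $e^{X_0}\ge c\sqrt{R/(h+1)}$.*

*Proof.* Let $r=1+\min(r_1,r_2)$. As $r_k=\lfloor(1-\varphi)m_k\rfloor$, both $r_1+1$ and $r_2+1$ are $\Theta(r)$. Put $v=B\sqrt{(h+1)r}$ for a large constant $B$. If $v>r/2$, then $R=O(h+1)$, and $X_0\ge0$ suffices. So suppose $v\le r/2$, in which case $R=\Theta(r)$.

Let $\zeta$ range over the non-zero poles of $f$, so that $|\zeta|\ge r$. Since $d_k\ge m_k/K$, we have $\sum\zeta^{-2}=\Theta(1/r)$. Since $(r_k+1)/m_k=(1-\varphi)(1+O(1/r))$ for both $k$, we have $\sum\zeta^{-1}=O(1/r)$. Thus
$$\mathbb Ef(v)=\frac{h+1}v-\sum\frac1\zeta-\sum\frac v{\zeta(\zeta-v)}\le\frac{h+1}v+\frac Cr-\frac{cv}r\le-\frac{cB}{2\sqrt r}$$
once $B$ is large. The variance of $f(v)$ is at most $C/r$. By Chebyshev's inequality, $f(v)<0$ with probability at least $7/8$ for large $B$. By symmetry, the same holds for the event $f(-v)>0$.

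When both events occur, $\tau_1=\tau_2=1$ on $(v,r)$. Integrating over $(v,r)^2$ gives $e^{X_0}\ge(r+v)^2/(4rv)\ge r/(4v)$, as required. ∎

**Theorem 3.** *For a random instance with two lecturers that satisfies (A),*
$$\mathbb EZ=\Theta\left(\Big(\frac nR\Big)^{\theta}\sqrt{\frac R{h+1}}\right).$$
*In particular, for $h=0$ the expectation is $\Theta(n^\theta)$ when $\varphi=1$, and it has order $\sqrt n$ for each fixed $\varphi<1$.*

*Proof.* Let $L=AR$ for a constant $A\ge2$ chosen below. Let $U$ be the largest of $L,2L,4L,\dots$ that is at most $m/4$, or $U=L$ if there is none. In either case $U>m/8$. Let $X_1$ be the part of (1) over $(L,U)^2$.

For any $x>0$, the integral of $(u+t)^{-2}$ over $\{u<x<t\}$ is $\ln2$. Moreover, $\tau_k$ vanishes beyond $m_k=O(U)$. Hence
$$X_0+X_1\le X\le X_0+X_1+C.$$

The integral of $(u+t)^{-2}$ over $(L,U)^2$ is $\ln(n/R)+O(1)$. Write
$$\tau_1\tau_2-\theta=(\tau_1-\beta_1)\tau_2+\beta_1(\tau_2-\beta_2).$$
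In each term, integrating out the uncentred variable leaves a weight to which (8) applies. Summing Lemma 4 over $x=L,2L,\dots,U/2$, we obtain
$$|X_1-\theta\ln(n/R)|\le O(1)+V,\qquad\text{where }V=\sum_{x,k}V_k(x).$$
Here $\|V\|_\psi\le CA^{-1/4}$ with $C$ independent of $A$. Fix $A$ so that $\mathbb Ee^{12V}\le2$.

For the lower bound, $V\le1$ with probability at least $3/4$. By Lemma 5, with probability at least $1/2$ we have $e^X\ge c(n/R)^\theta\sqrt{R/(h+1)}$.

For the upper bound, Lemma 3 and Hölder's inequality give
$$\mathbb Ee^X\le C\Big(\frac nR\Big)^\theta\sqrt L\,\big(\mathbb E|f(\mathrm iL)|^2\big)^{1/4}\big(\mathbb EG_0^{-3/4}\big)^{2/3}\big(\mathbb Ee^{12V}\big)^{1/12}.$$
By (6) and (7), $\mathbb E|f(\mathrm iL)|^2=O(1)$. Also $\mathbb EG_0^{-3/4}=\Gamma(h+\frac14)/\Gamma(h+1)=O((h+1)^{-3/4})$. Theorem 2 completes the proof. ∎

**Example:** For $m_1/m_2=1$, $2$ and $10$, the exponent $\theta$ is $0.250$, $0.245$ and $0.209$, to three decimal places.

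## 5 Meta-rotation poset

In this section we find the typical width of the poset and the typical value of $Z$. Lemmas 6 to 9 show that, under $\mathbb Q$, short exposed meta-rotations arise almost independently at every scale. Theorem 4 transfers this to the original distribution.

Throughout, (A) holds, $n\to\infty$ and $R=n^{o(1)}$, so $\mathbb EZ=n^{\theta+o(1)}$. By passing to subsequences we may assume that $m_1/m_2$ converges, and we use $\beta_k$ and $\theta$ for their limits.

In a stable matching $M$, label each student $s\in M(l_k)$ by $(k,a)$, where $a=o_k(s)\in\{r_k+1,\dots,m_k\}$. Say that $s$ *points to* $s'$ if $M(s')$ is her second favourite among the projects open to her. Suppose that $s=(k,a)$ has $o_{k'}(s)=b$. Given the scores and the stability of $M$, she points to each student in
$$\{(k,a'):a'<a\}\cup\{(k',b'):b'\le b\}\tag{9}$$
with probability $1/(a+b-1)$, and to no other student. Different students point independently.

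Fix $\varepsilon\in(0,\frac12)$, $\Lambda>1$ and an integer $\ell$. A *block* is a set $\{(k,a):k\in\{1,2\},\ x\le a<\Lambda x\}$, where $x\in\{n^\varepsilon,\Lambda n^\varepsilon,\Lambda^2n^\varepsilon,\dots\}$ and $\Lambda x\le n^{1-\varepsilon}$. Let $\mathrm{cyc}(M)$ count the cycles of pointers that have length at most $\ell$ and lie within one block.

**Lemma 6.** *For large $n$, we have $\mathrm{cyc}(M)\le\mathrm{ex}(M)$.*

*Proof.* Take a counted cycle, and move each of its students to the project of the student she points to. Every project involved receives a student whom its lecturer prefers. So no project becomes newly open to anyone, and each student who moved now has her favourite open project. By Lemma 2 the new matching is stable, and hence $M(s)\ne M_L(s)$ for each $s$ on the cycle.

No student in a block is her lecturer's worst, as $n^\varepsilon>R$. Her pointer is therefore $\mathit{next}_M(s)$, and the cycle is an exposed meta-rotation. ∎

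Let $Y_k$ have density $\frac{\sin\pi\beta}\pi\cdot\frac{t^{\beta-1}}{1+t}$ on $(0,\infty)$, where $\beta=\beta_{k'}$.

**Lemma 7.** *There is an event $\mathcal G$, determined by the spacings, whose complement has $\mathbb Q$-probability $O(n^{-j})$ for every fixed $j$, with the following property. Given spacings in $\mathcal G$, the ratio $o_{k'}(s)/a$ for $s=(k,a)$ converges in distribution to $Y_k$, uniformly over these spacings and over $n^\varepsilon\le a\le n^{1-\varepsilon}$.*

*Proof.* The spacings determine $\tau_1$ and $\tau_2$ through (4). Let $\mathcal G$ be the event that $\delta_1(x),\delta_2(x)\le n^{-\varepsilon/16}$ for every power of two $x\in[n^{\varepsilon/2},n^{1-\varepsilon/2}]$. Under the law of Definition 4, Lemma 4 shows that $\mathcal G$ fails with probability $O(\exp(-cn^{\varepsilon/16})\ln n)$. Lemma 3 gives $\mathbb Ee^{3X/2}\le\mathbb E(G/G_0)^{3/4}=O(n)$. The bound under $\mathbb Q$ follows from Corollary 1(i) and Hölder's inequality.

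Write $Y=o_{k'}(s)/a$ and $\beta=\beta_{k'}$, and fix $z>0$. By Corollary 1(ii) and (4), given the spacings,
$$\mathbb E_{\mathbb Q}\frac{1+Y}{z+Y}=\frac{W_{k'}(za)}{W_{k'}(a)}=\frac1z\exp\int_0^\infty\tau_{k'}(t)\Big(\frac1{a+t}-\frac1{za+t}\Big)dt.$$
The bracket has constant sign and integral $\ln z$. Its absolute value is non-increasing, is at most $1/t$, and has integral $o(1)$ outside $[2n^{\varepsilon/2},n^{1-\varepsilon/2}]$. By (8), on $\mathcal G$ the right side therefore tends to
$$z^{\beta-1}=\mathbb E\frac{1+Y_k}{z+Y_k}.$$
Letting $z\to\infty$ shows that a subsequential limit of $Y$ on $[0,\infty]$ has no mass at infinity. Uniqueness of Stieltjes transforms identifies it with $Y_k$. ∎

Define a $2\times2$ matrix $g$ of bounded integrable functions on $\mathbb R$ by
$$g_{kk}(u)=\beta_ke^u\,\mathbf 1\{u<0\},\qquad g_{kk'}(u)=e^u\,\mathbb E\frac{\mathbf 1\{Y_k\ge e^u\}}{1+Y_k}.$$
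Note that $\mathbb E[1/(1+Y_k)]=\beta_k$. Let $(k,a)$ and $(j,b)$ lie in the same block, and condition on spacings in $\mathcal G$. By (9) and Lemma 7,
$$\mathbb Q\big((k,a)\text{ points to }(j,b)\big)=\frac{g_{kj}(\ln(b/a))+o(1)}b.\tag{10}$$
We write $g^{*\nu}$ for the $\nu$-fold matrix convolution of $g$.

**Lemma 8.** $\displaystyle\sum_{\nu\ge2}\frac1\nu\operatorname{tr}g^{*\nu}(0)=\theta$.

*Proof.* The trace is the sum of $(g_{k_1k_2}*\dots*g_{k_\nu k_1})(0)$ over all words $k_1\dots k_\nu$. Constant words contribute zero, since $g_{kk}$ is supported on the negative half-line.

Suppose that a word, read cyclically, steps from $2$ to $1$ exactly $j\ge1$ times. Its term is invariant under rotation of the word. So, in place of weight $1/\nu$ on all such words, we may put weight $1/j$ on those with $k_\nu=2$ and $k_1=1$. The sum becomes $\sum_{j\ge1}F^{*j}(0)/j$, where
$$F=F_1*F_2,\qquad F_k=\sum_{i\ge0}g_{kk}^{*i}*g_{kk'}.$$

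Write $\hat g(z)=\int e^{zu}g(u)\,du$ for $z=\mathrm iv$ with $v$ real. With $\beta=\beta_{k'}$, the beta integral gives
$$\hat g_{kk}=\frac{1-\beta}{1+z},\qquad\hat g_{kk'}=\frac{\beta+z}{1+z}\cdot\frac{\sin\pi\beta}{\sin\pi(\beta+z)},\qquad\hat F_k=\frac{\sin\pi\beta}{\sin\pi(\beta+z)}.$$
As $\beta_1+\beta_2=1$, we get $\hat F=\sin^2\pi\beta_1/(\sin^2\pi\beta_1+\sinh^2\pi v)$. The functions $F_k$ are bounded and integrable, so $F$ is continuous. By Fourier inversion and monotone convergence, the sum equals $T(\beta_1)$, where
$$T(\beta)=\frac1{2\pi}\int_{\mathbb R}\ln\Big(1+\frac{\sin^2\pi\beta}{\sinh^2\pi v}\Big)dv.$$
Finally, $T(0+)=0$ and
$$T'(\beta)=\int_{\mathbb R}\frac{\sin2\pi\beta}{\cosh2\pi v-\cos2\pi\beta}\,dv=1-2\beta.$$
Thus $T(\beta_1)=\beta_1(1-\beta_1)=\theta$. ∎

For $y\in(0,1)$, let $\Phi_M$ be the expectation of $y^{\mathrm{cyc}(M)}$ given the scores and the stability of $M$.

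**Lemma 9.** *Fix $y\in(0,1)$, $\gamma>0$ and an integer $q\ge1$. There is a choice of $\varepsilon,\Lambda,\ell$ such that, for large $n$,*
$$\mathbb E_{\mathbb Q}\Phi_M^q\le n^{-q(1-y)\theta+\gamma}.$$

*Proof.* Given the scores, draw $q$ independent copies of all pointers. Then $\Phi_M^q$ is the conditional mean of $y^S$, where $S$ is the total number of counted cycles in all copies. Now condition only on spacings in $\mathcal G$. By Corollary 1(ii), the data of different students are independent, and so are the contributions of different blocks to $S$.

Consider the contribution $S_x$ of the block at $x$, which has $\Theta(x)$ students. Its $j$th factorial moment is a sum over $j$-tuples of distinct pairs of a copy and a cycle. A tuple of total length $\nu$ is present with probability at most $(x-1)^{-\nu}$, because distinct cycles in one copy cannot intersect. Only $O(x^{\nu-1})$ such tuples use a student twice, so these contribute $o(1)$.

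For the other tuples the probability factorises. By (10) and convergence of Riemann sums, the $j$th factorial moment tends to $(q\mu)^j$, where, with cyclic indices,
$$\mu=\sum_{\nu=2}^\ell\frac1\nu\sum_{k_1,\dots,k_\nu}\int_{[0,\ln\Lambda]^\nu}\prod_{i=1}^\nu g_{k_ik_{i+1}}(u_{i+1}-u_i)\,du.$$
So $S_x$ tends to a Poisson variable of mean $q\mu$, and the mean of $y^{S_x}$ tends to $e^{-q(1-y)\mu}$. This holds along every sequence of blocks and of spacings in $\mathcal G$, hence uniformly.

There are $(1-2\varepsilon)\ln n/\ln\Lambda+O(1)$ blocks. Therefore
$$\mathbb E_{\mathbb Q}\Phi_M^q\le n^{-q(1-y)(1-2\varepsilon)\mu/\ln\Lambda+o(1)}+\mathbb Q(\mathcal G^c).$$
By dominated convergence, $\mu/\ln\Lambda\to\sum_{\nu=2}^\ell\operatorname{tr}g^{*\nu}(0)/\nu$ as $\Lambda\to\infty$. By Lemma 8, it suffices to take $\ell$ large, then $\Lambda$ large, and $\varepsilon$ small. ∎

The last ingredient is a standard inequality of Kruskal–Katona type, which we prove for completeness.

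**Lemma 10.** *Let $\mathcal F$ be a finite family of sets that is closed under taking subsets, and let $0<y<1$. Then $\sum_{A\in\mathcal F}y^{|A|}\ge|\mathcal F|^\sigma$, where $\sigma=\log_2(1+y)$.*

*Proof.* We use induction on the ground set, the empty case being clear. Fix an element, and suppose that $Z_0$ members of $\mathcal F$ avoid it and $Z_1\le Z_0$ contain it. By induction, the sum is at least $Z_0^\sigma+yZ_1^\sigma$.

It remains to check that $1+yt^\sigma-(1+t)^\sigma\ge0$ on $[0,1]$. This function vanishes at both ends. Its derivative has the sign of $y-(t/(1+t))^{1-\sigma}$, so it first increases and then decreases. ∎

**Theorem 4.** *Consider random instances with two lecturers that satisfy (A), with $n\to\infty$ and $R=n^{o(1)}$. With probability tending to one, each of the following equals $(\theta+o(1))\ln n$:*

*(i) the number of minimal elements of the meta-rotation poset;*

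*(ii) the width of the meta-rotation poset;*

*(iii) $\log_2Z$.*

*In particular, $Z=n^{\theta\ln2+o(1)}$ with probability tending to one, whereas $\mathbb EZ=n^{\theta+o(1)}$.*

*Proof.* The first quantity is $\mathrm{ex}(M_S)$, and it is at most the second. The second is at most the third, since $Z$ counts antichains. It suffices to bound $\log_2Z$ from above and $\mathrm{ex}(M_S)$ from below.

*Upper bound.* Apply Lemma 10 to the family of antichains, and then Lemma 6 and Lemma 9 with $q=1$. For large $n$,
$$\mathbb E\,Z^{\log_2(1+y)}\le\mathbb E\sum_{M\text{ stable}}y^{\mathrm{ex}(M)}\le\mathbb EZ\cdot\mathbb E_{\mathbb Q}\Phi_M\le n^{y\theta+2\gamma}.$$
By Markov's inequality, with probability tending to one,
$$\log_2Z\le\frac{y\theta+3\gamma}{\ln(1+y)}\ln n.$$
Taking $y$ small and then $\gamma$ small brings the coefficient arbitrarily close to $\theta$.

*Lower bound.* A matching $M$ equals $M_S$ exactly when it is stable and no other stable matching is at least as good for every student. This event is determined by the scores, the lists of the unassigned students, and the list of each assigned student $s$ down to $M(s)$.

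Given these data, the remaining projects appear on each list in uniformly random order, and they include all the other projects open to $s$. So, given the scores and the event $M=M_S$, the pointers still have the law described at (9). By Lemma 6, Jensen's inequality and Lemma 9 with $\gamma=\frac12$,
$$\mathbb E\,y^{\mathrm{ex}(M_S)}\le\mathbb E\,\Phi_{M_S}\le\Big(\mathbb E\sum_{M\text{ stable}}\Phi_M^q\Big)^{1/q}=\big(\mathbb EZ\cdot\mathbb E_{\mathbb Q}\Phi_M^q\big)^{1/q}\le n^{-(1-y)\theta+1/q}$$
for large $n$. Since $q$ is arbitrary, for every fixed $\theta'<\theta$ we obtain
$$\mathbb P\big(\mathrm{ex}(M_S)\le\theta'\ln n\big)\le n^{\theta'\ln(1/y)-(1-y)\theta+o(1)}.$$
The exponent is negative when $y$ is close enough to $1$. ∎

## 6 Conclusion

A second lecturer is enough to replace a unique stable matching by polynomially many. Suppose two lecturers each offer and can supervise $n/2$ projects of capacity one. A random instance with $n$ students then has $\Theta(n^{1/4})$ stable matchings on average. Typically it has $n^{(\ln2)/4+o(1)}$, and the meta-rotations exposed in the student-optimal matching already account for this exponent.

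Several cases remain open. Theorem 2 allows arbitrary project capacities, but we have evaluated it asymptotically only for capacity one. We have not treated instances with fewer students than the total lecturer capacity, nor the typical number of stable matchings when there are polynomially many spare projects. The main question is the growth rate for a fixed number of lecturers greater than two. Our formula places the two lecturers on the two halves of the real line, and we know of no analogue for three.
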